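# Approximation with a fixed number of solutions: a trichotomy for multiobjective maximization under finite-domain constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a number of solutions independent of the instance suffices to approximate the Pareto set. The variables range over $d$ values, some of them may be fixed, and they obey hard constraints from a finite language $\Gamma$. Each of the $k$ objectives is a sum of non negative functions of at most $r$ variables. For fixed $\Gamma$, $r$ and $k\ge 3$, exactly three cases occur. If $\Gamma$ has a Pixley polymorphism, a number of solutions polynomial in $1/\varepsilon$ gives the ratio $1-\varepsilon$. If $\Gamma$ has a Mal'tsev polymorphism but no Pixley polymorphism, a fixed number of solutions gives a ratio independent of $k$, but no ratio above $3/4$. Otherwise no fixed number of solutions gives any positive ratio, even for two objectives. In the first two cases we reach the ratio $(1-\varepsilon)2^{-r(d-1)}$ with a fixed number of solutions in deterministic polynomial time, for every fixed $\varepsilon>0$. As a function of $d$ and $r$, this ratio is optimal unless P = NP.

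## 1 Introduction

When several objectives are maximized over the same feasible solutions, the natural object to compute is the Pareto set. It can be exponentially large, so one settles for a $\rho$-approximate Pareto set. This is a list in which every feasible solution is matched, within a factor $\rho$ on all objectives, by some member. Papadimitriou and Yannakakis [25] showed that, for a fixed number of objectives, polynomially many solutions give $\rho=1-\varepsilon$. Their bound grows with the encoding length of the objective values, whereas a list meant for a decision maker should have a length fixed in advance.

Bazgan, Gourvès and Monnot [3] asked which ratios such a list can guarantee, and which of them are reachable in polynomial time. For two objectives, they gave an exchange property under which $O(1/\varepsilon)$ solutions yield the ratio $1-\varepsilon$, and they characterized constant approximability with one solution. For more objectives they treated selection problems. They left open a characterization for more than two objectives, polynomial time constructions with several solutions, and lower bounds for an arbitrary given number of solutions.

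In this paper we address these three questions for all problems whose feasible solutions are described by a finite constraint language $\Gamma$ over $d$ values. Instances may also fix the values of some variables. The objectives are arbitrary sums of non negative functions of at most $r$ variables. Let $\rho_k$ be the supremum of the ratios that some fixed number of solutions guarantees on all instances with $k$ objectives. We show that $\rho_k$ is governed by two classical ternary operations. A *Mal'tsev* operation satisfies $m(a,b,b)=m(b,b,a)=a$, and a *Pixley* operation also satisfies $m(a,b,a)=a$. For every $r\geq 1$ we obtain the following classification.

| $\Gamma$ is preserved by | examples | $\rho_2$ | $\rho_k$ for $k\ge3$ |
|---|---|---|---|
| a Pixley operation | no constraints; permutation constraints | $1$ | $1$ |
| a Mal'tsev operation, but no Pixley operation | ternary linear equations over a finite field | $1$ | between $2^{-r(d-1)}$ and $3/4$ |
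| no Mal'tsev operation | independent sets; implications; 3-colorings | $0$ | $0$ |

Thus $\rho_k$ never lies strictly between $3/4$ and $1$. The value $3/4$ is exact in the second row when $d=2$ and $r=1$. We do not determine the exact value in that row for other $d$ and $r$.

The ratios $1-\varepsilon$ and $3/4-\varepsilon$ are existence results. In the first two rows we also give, for fixed $k$ and $\varepsilon$, a deterministic polynomial time algorithm with ratio $(1-\varepsilon)2^{-r(d-1)}$ that outputs $(2k)^{O(rdk/\varepsilon)}$ solutions. For every $d$ there is a Mal'tsev language for which beating $2^{-r(d-1)}$ is NP-hard, even with one objective. For $r\ge2$, assuming P ≠ NP, we obtain an equivalence between a computational property and a combinatorial one. The single-objective problem has a polynomial time constant approximation if and only if a fixed number of solutions gives a constant ratio for the biobjective problem.

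The closest earlier work, besides [3], concerns problems without hard constraints. Angel, Bampis and Gourvès [2] approximate biobjective MAX CUT with one solution. Bhangale, Kopparty and Sachdeva [5] show that $2^{O(k^4\varepsilon^{-2}\log(k/\varepsilon))}$ uniformly random assignments give the ratio $d^{-r}-\varepsilon$, and they reach $d^{1-r}-\varepsilon$ by linear programming. For MAX CUT, the ratio $0.878$ is obtained in [4]. On these unconstrained problems their algorithms have better ratios than our general one. Compton et al. [10] bound the size of approximate Pareto curves when the set of objective vectors is convex. Diakonikolas and Yannakakis [12] compare the size of the output with the smallest size possible for the given instance. Single-objective approximability under hard constraints is classified for Boolean languages in [22] and for some families of larger languages in [11, 21]. The sources of our tools are given where they are used.

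Section 2 fixes the definitions. Section 3 gives a sufficient condition and the algorithm. Section 4 gives a necessary and sufficient condition, from which we derive the ratios $1-\varepsilon$ and $3/4-\varepsilon$. Section 5 proves the lower bounds and assembles the classification. Section 6 lists some open questions.

## 2 Preliminaries on multiobjective approximation and constraint languages

An instance has a finite set $X$ of feasible solutions and an objective vector $w=(w_1,\dots,w_k):X\to\mathbb R_{\ge0}^k$. Vectors are compared componentwise. A solution $y$ is a *$\rho$-approximation* of $x$ if $w(y)\ge\rho\, w(x)$. A set $P\subseteq X$ is a *$\rho$-approximate Pareto set* if it contains a $\rho$-approximation of every $x\in X$. If $X$ is empty then so is $P$, and we ignore this case.

Upper orthants of $\mathbb R^k$ have VC-dimension $k$, so the $\varepsilon$-net theorem gives the following.

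**Lemma 1 ([6, 18])** *Let $\sigma$ be a probability distribution on $X$ and let $0<\delta\le1$. The support of $\sigma$ contains a set $P$ of $O(\frac k\delta\log\frac{2k}\delta)$ solutions that meets every set $\{y: w(y)\ge u\}$, $u\in\mathbb R^k$, of probability at least $\delta$. In particular, if every $x\in X$ is $\rho$-approximated by $y\sim\sigma$ with probability at least $\delta$, then $P$ is a $\rho$-approximate Pareto set.*

Let $D$ be a set of $d\ge2$ values, $\Gamma$ a finite set of relations on $D$, and $r\ge1$. An instance of *$k$-objective* MAX$(\Gamma,r)$ has a set $V$ of variables and a list of constraints. A constraint either requires a tuple of variables to belong to a relation of $\Gamma$, or fixes the value of one variable. The set $X\subseteq D^V$ consists of the assignments that satisfy all the constraints. We write $x_T$ for the restriction of $x$ to $T\subseteq V$.

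A *condition* is a pair $e=(T,a)$ with $T\subseteq V$, $|T|\le r$ and $a\in D^T$. Its *scope* is $T$, which may be empty, and $x$ *satisfies* $e$ if $x_T=a$. Each condition has $k$ non negative rational weights $w_i(e)$, and $w_i(x)$ is the total $i$-th weight of the conditions that $x$ satisfies. These objectives are exactly the sums of non negative rational functions of at most $r$ variables.

We denote by $\rho_k(\Gamma,r)$ the supremum of the $\rho\in(0,1]$ for which there is an integer $p$ such that every instance has a $\rho$-approximate Pareto set with at most $p$ solutions. It is $0$ if there is no such $\rho$. It cannot increase with $k$ or with $r$.

An operation $f:D^N\to D$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed under coordinatewise application of $f$. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$. Mal'tsev and Pixley operations are idempotent. The set $X$ is closed under every idempotent polymorphism of $\Gamma$.

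Let $B$ be a finite set with a Mal'tsev operation $m$. A *congruence* of $B$ is an equivalence relation preserved by $m$, and $x/\theta$ is the class of $x$ in $\theta$. The congruences form a lattice, with least element $\mathbf 0$ and greatest element $\mathbf 1$. We use three standard facts [8].

- **(F1)** $(x,z)\in\alpha\vee\beta$ if and only if $(x,y)\in\alpha$ and $(y,z)\in\beta$ for some $y$.
- **(F2)** The lattice is modular. Hence $\theta\mapsto\theta\vee\beta$ is an isomorphism from the interval $[\alpha\wedge\beta,\alpha]$ onto $[\beta,\alpha\vee\beta]$.
- **(F3)** If $m$ is a Pixley operation, the lattice is distributive.

When $B=X$, we denote by $\eta_S$ the congruence $\{(x,y):x_S=y_S\}$, and we write $\eta_v$ for $\eta_{\{v\}}$. Thus $\eta_S=\bigwedge_{v\in S}\eta_v$.

## 3 Approximation with a fixed number of solutions in polynomial time

In this section we give a sufficient condition for a ratio that does not depend on $k$. It applies whenever the solutions are subsets of a ground set and the objectives are additive with non negative weights. For MAX$(\Gamma,r)$, a solution is identified with the set of conditions it satisfies. Let $0<\lambda\le1$ and let $s$ be a positive integer.

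**Property 1** *There is a random feasible solution $y$ such that, for every $x\in X$, every $1\le j\le s$ and all $e_1,\dots,e_j\in x$,*
$$\Pr[e_1,\dots,e_j\in y]\ \ge\ \lambda\,\Pr[e_1,\dots,e_{j-1}\in y].$$

This is a form of the marginal boundedness used in the study of spin systems [9].

**Theorem 1** *Let $0<\varepsilon<1$ and $t=\lceil\varepsilon^{-1}\ln 2k\rceil$. If Property 1 holds with $s=kt$, then for every $x\in X$ the solution $y$ is a $(1-\varepsilon)\lambda$-approximation of $x$ with probability at least $\delta=\lambda^{kt}/2$. Hence there is a $(1-\varepsilon)\lambda$-approximate Pareto set with $O(\frac k\delta\log\frac{2k}\delta)$ solutions.*

**Proof:** Fix $x$ and discard the objectives with $w_i(x)=0$. For the others, put $Z_i=w_i(x\cap y)/w_i(x)\in[0,1]$. This is a convex combination of the indicators of the events $e\in y$, for $e\in x$.

Let $H$ be a product of fewer than $kt$ of the variables $Z_i$, with repetitions allowed. Expanding $H$ and applying Property 1 term by term gives $\mathbb E[HZ_i]\ge\lambda\,\mathbb E[H]$. Put $G=\prod_iZ_i^t$ and $G_i=\prod_{j\ne i}Z_j^t$. Then $\mathbb E[G]\ge\lambda^{kt}$ and $\mathbb E[G]\ge\lambda^t\,\mathbb E[G_i]$.

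Let $A_i$ be the event $Z_i<(1-\varepsilon)\lambda$. We have
$$\mathbb E[G\,\mathbf 1_{A_i}]\le(1-\varepsilon)^t\lambda^t\,\mathbb E[G_i]\le \frac{\mathbb E[G]}{2k}.$$
Since $G\le1$, the probability that no $A_i$ occurs is at least $\mathbb E[G]-\sum_i\mathbb E[G\,\mathbf 1_{A_i}]\ge\delta$. In that case $w(y)\ge(1-\varepsilon)\lambda\, w(x)$. Lemma 1 gives the last claim. □

### 3.1 Mal'tsev constraints

The uniform distribution on $X$ does not suffice. Mal'tsev constraints can force $n$ variables to be either all equal to $0$ or all in $\{1,2\}$, and the value $0$ then has probability $1/(2^n+1)$. We construct another distribution by a Jordan–Hölder argument.

**Lemma 2** *To every non empty finite set $B$ with a Mal'tsev operation one can associate a probability distribution $\pi_B$ with the following properties.*

*(i) $\pi_B(x)\ge2^{1-|B|}$ for all $x\in B$.*

*(ii) Every surjective homomorphism $B\to B'$ maps $\pi_B$ to $\pi_{B'}$.*

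*(iii) For all congruences $\alpha,\beta$ and all $x\in B$,*
$$\frac{\pi_B(x/(\alpha\wedge\beta))}{\pi_B(x/\alpha)}=\frac{\pi_B(x/\beta)}{\pi_B(x/(\alpha\vee\beta))}.$$

**Proof:** For $\alpha\le\beta$, let $i_x(\alpha,\beta)$ be the number of $\alpha$-classes contained in $x/\beta$. Consider any two congruences $\varphi,\psi$. By (F1), the $\psi$-classes contained in $x/(\varphi\vee\psi)$ are those that meet $x/\varphi$. Their intersections with $x/\varphi$ are the $(\varphi\wedge\psi)$-classes contained in $x/\varphi$. Therefore
$$i_x(\varphi\wedge\psi,\varphi)=i_x(\psi,\varphi\vee\psi).\tag{1}$$

Given a maximal chain $\alpha=\theta_0<\dots<\theta_h=\beta$, put $N_x(\alpha,\beta)=\prod_ji_x(\theta_{j-1},\theta_j)$. We show by induction on the size of $[\alpha,\beta]$ that this product does not depend on the chain. Take two chains, with penultimate elements $\varphi$ and $\psi$. If $\varphi=\psi$, the induction hypothesis applies directly. Otherwise $\varphi\vee\psi=\beta$, and by (F2) both $\varphi$ and $\psi$ cover $\varphi\wedge\psi$. By induction and (1), both products equal $N_x(\alpha,\varphi\wedge\psi)\,i_x(\varphi,\beta)\,i_x(\psi,\beta)$.

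Now let $\alpha,\beta$ be arbitrary, and let $\theta<\theta'$ lie in $[\alpha\wedge\beta,\alpha]$. Modularity gives $\theta'\wedge(\theta\vee\beta)=\theta$. So (1), with $\varphi=\theta'$ and $\psi=\theta\vee\beta$, gives $i_x(\theta,\theta')=i_x(\theta\vee\beta,\theta'\vee\beta)$. Together with (F2) this yields
$$N_x(\alpha\wedge\beta,\alpha)=N_x(\beta,\alpha\vee\beta).\tag{2}$$

Take a maximal chain from $\mathbf 1$ down to $\mathbf 0$. Start from the class $B$, and repeatedly choose, uniformly at random, a class of the next congruence inside the current class. The process ends at $x$ with probability $1/N_x(\mathbf 0,\mathbf 1)$, whatever the chain. Let $\pi_B$ be this distribution. Using a chain through $\theta$, we get $\pi_B(x/\theta)=1/N_x(\theta,\mathbf 1)$. Thus (iii) follows from (2).

The congruences of $B/\theta$ correspond to the interval $[\theta,\mathbf 1]$, and this correspondence preserves the numbers $i_x$. This gives (ii).

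For (i), let $i_1,\dots,i_h$ be the factors of $N_x(\mathbf 0,\mathbf 1)$. At step $j$ of the chain, the class of $x$ gains at least $i_j-1$ elements. So $\sum_j(i_j-1)\le|B|-1$, and we conclude with $i_j\le2^{i_j-1}$. □

**Lemma 3** *If $\Gamma$ has a Mal'tsev polymorphism, then on every instance of* MAX$(\Gamma,r)$ *the solution $y\sim\pi_X$ satisfies Property 1 with $\lambda=2^{-r(d-1)}$, for every $s$. Moreover, $\Pr[y_T=a\mid y_S=b]$ is computable in polynomial time whenever $b$ extends to a feasible solution.*

**Proof:** Let $x\in X$, $S\subseteq V$ and $v\in V$. Put $D_v=\{z_v:z\in X\}$ and $F=\{z_v:z\in X,\ z_S=x_S\}$. By (F1), $x/(\eta_S\vee\eta_v)=\{z\in X:z_v\in F\}$. Apply Lemma 2 with $\alpha=\eta_S$, $\beta=\eta_v$ and the homomorphism $z\mapsto z_v$. We get
$$\Pr[y_v=x_v\mid y_S=x_S]=\frac{\pi_{D_v}(x_v)}{\pi_{D_v}(F)}\ge2^{1-d}.\tag{3}$$
If $x$ satisfies $e_1,\dots,e_j$, then $y$ satisfies them exactly when it agrees with $x$ on their scopes. The scope of $e_j$ adds at most $r$ variables, so (3) gives Property 1.

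The algorithm of Bulatov and Dalmau [7] decides the satisfiability of Mal'tsev constraints in polynomial time. It therefore decides whether a partial assignment extends to a feasible solution, and it computes $D_v$ and $F$. The distributions $\pi_B$ with $B\subseteq D$ form a fixed finite table. Any conditional probability as in the statement is either $0$ or a product of at most $|T|$ factors of the form (3). □

**Theorem 2** *Let $\Gamma$ have a Mal'tsev polymorphism, and fix $k$, $r$ and $0<\varepsilon<1$. Then $k$-objective* MAX$(\Gamma,r)$ *has a $(1-\varepsilon)2^{-r(d-1)}$-approximate Pareto set with $(2k)^{O(rdk/\varepsilon)}$ solutions, computable in deterministic polynomial time.*

**Proof:** Existence follows from Theorem 1 and Lemma 3. For the algorithm, we first reduce the support of $\pi=\pi_X$ by the method of Koller and Megiddo [23]. Let $t$ be as in Theorem 1. Let $\mathcal E$ be the family of all events $y_T=a$ with $|T|\le rkt$, including the sure event. Its size is polynomial.

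Number the variables $v_1,\dots,v_n$. For $j=0,\dots,n$ we construct a distribution $\sigma_j$ on at most $|\mathcal E|$ extendable assignments $b$ of $v_1,\dots,v_j$, such that
$$\sum_b\sigma_j(b)\,\pi(E\mid b)=\pi(E)\qquad\text{for all }E\in\mathcal E.\tag{4}$$
The case $j=0$ is trivial. Given $\sigma_j$, extend each $b$ in its support by every feasible value $c$ of $v_{j+1}$. The weights $\sigma_j(b)\,\pi(y_{v_{j+1}}=c\mid b)$ solve system (4) for $j+1$ on these extensions, of which there are at most $d|\mathcal E|$. By Lemma 3 and linear programming, we find in polynomial time a basic non negative solution of this system. It has at most $|\mathcal E|$ non zero entries, and we take it as $\sigma_{j+1}$.

The distribution $\sigma_n$ is supported on $X$ and agrees with $\pi$ on $\mathcal E$. So it satisfies Property 1 with $s=kt$, and Theorem 1 applies to it. The sets $\{y:w(y)\ge u\}$ have at most $(|\mathcal E|+1)^k$ different intersections with its support, and these can be listed. The set $P$ of Lemma 1 has constant size, so exhaustive search finds such a set in polynomial time. □

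An exponential dependence on $k$ cannot be avoided. Take $\lfloor k/2\rfloor$ unconstrained Boolean variables and the objectives $x_v$ and $1-x_v$. Every positive ratio then requires all $2^{\lfloor k/2\rfloor}$ solutions.

For two objectives, the strips used in [3] raise any constant ratio to $1-\varepsilon$.

**Corollary 1** *If $\Gamma$ has a Mal'tsev polymorphism, then biobjective* MAX$(\Gamma,r)$ *has a $(1-\varepsilon)$-approximate Pareto set with $O(1/\varepsilon)$ solutions. The hidden constant depends only on $d$ and $r$.*

**Proof:** Theorem 2 gives a $\rho$-approximate Pareto set $P$, where $\rho>0$ and the bound on $|P|$ depend only on $d$ and $r$. For $y\in P$ and $i\in\{1,2\}$, cover $(w_i(y),w_i(y)/\rho]$ by $O(1/\varepsilon)$ intervals of the form $((1-\varepsilon)a,a]$. For each interval, consider the solutions whose $i$-th value lies in it. If there are any, add one that maximizes the other objective.

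Let $x\in X$ be $\rho$-approximated by $y\in P$. Either $w(x)\le w(y)$, or some $w_i(x)$ lies in one of the intervals. In the second case the solution added for this interval is a $(1-\varepsilon)$-approximation of $x$. □

## 4 Approximation with a fixed number of solutions at the best possible ratio

We now give a condition that is necessary and sufficient, holds for any number of objectives, and loses nothing in the ratio. It assumes no structure on $X$ or $w$. Let $0<\rho\le1$ and $N\ge2$.

**Property 2** *In every sequence of $N$ feasible solutions, some two terms have a common $\rho$-approximation.*

**Theorem 3** *If an instance has a $\rho$-approximate Pareto set with $p$ solutions, then it satisfies Property 2 with $N=p+1$. Conversely, Property 2 implies that there is a $\rho$-approximate Pareto set with $N^{O(2^k)}$ solutions.*

The existence of some bound in terms of $N$ and $k$ is a special case of the $(p,2)$-theorem for discrete boxes of Gangopadhyay, Polyanskii and Rao [16, Theorem 5]. We need a polynomial bound, so we include a proof. It follows the scheme of Alon and Kleitman [1].

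**Proof:** The first claim is the pigeonhole principle. For the second, call a triple $(x,x',z)$ *good* if $x$ and $z$ have a common $\rho$-approximation and $w_i(x')\le\max\{w_i(x),w_i(z)\}$ for all $i$. Any common $\rho$-approximation of $x$ and $z$ is then also one of $x'$.

Put $M=(2N)^{2^k}$. By $k$ applications of the Erdős–Szekeres theorem [13], every sequence of $M$ solutions has a subsequence of $2N$ terms on which each objective is monotone. Apply Property 2 to the terms of odd rank. The two terms obtained, together with any term between them, form a good triple.

Let $\nu$ be any distribution on $X$, and apply this to $M$ independent samples. By the union bound, three independent samples form a good triple with probability at least $M^{-3}$. Fixing the best choice of $x$ and $z$, we get one solution that $\rho$-approximates $x'\sim\nu$ with probability at least $M^{-3}$. By the minimax theorem, there is a distribution $\sigma$ such that every solution is $\rho$-approximated by $y\sim\sigma$ with probability at least $M^{-3}$. Lemma 1 concludes the proof. □

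In both applications we fix $0<\varepsilon<1/2$. The *level* of a number $a>0$ is $\lfloor\log_{1/(1-\varepsilon)}a\rfloor$, and the level of $0$ is $-\infty$. If the level of $b$ is at most that of $a$, then $(1-\varepsilon)b\le a$. If it exceeds that of $a$ by at least $J$, then $a\le(1-\varepsilon)^{J-1}b$.

### 4.1 Pixley constraints

Let $\Gamma$ have a Pixley polymorphism, and equip $X$ with this operation. Let $M_v$ be the set of meet-irreducible congruences $\mu\ne\mathbf 1$ with $\mu\ge\eta_v$, and put $\mathcal M=\bigcup_vM_v$. Each $\mu\in\mathcal M$ has at most $d$ classes.

The interval $[\eta_v,\mathbf 1]$ is distributive and has length at most $d-1$. In a finite distributive lattice the number of meet-irreducible elements equals the length, so $|M_v|\le d-1$. For a condition $e$, let $M(e)$ be the union of the sets $M_v$ over its scope. Then $|M(e)|\le r(d-1)$.

The next lemma allows us to combine two solutions along any subset of $\mathcal M$.

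**Lemma 4** *Let $x,z\in X$ and $W\subseteq\mathcal M$. Put*
$$S=\{v:M_v\cap W=\emptyset\},\qquad T=\{v:(x,z)\in\mu\text{ for all }\mu\in M_v\setminus W\}.$$
*There is $y\in X$ with $y_S=x_S$ and $y_T=z_T$.*

**Proof:** Let $u\in S$ and $v\in T$. The congruence $\eta_u\vee\eta_v$ is the meet of the elements of $M_u\cap M_v$. These lie outside $W$, so they all contain $(x,z)$. By (F3), $(x,z)$ belongs to $\bigwedge_{u\in S,\,v\in T}(\eta_u\vee\eta_v)=\eta_S\vee\eta_T$. Now apply (F1). □

We use Frankl's skew version of the Bollobás inequality [14]. Let $A_1,B_1,\dots,A_n,B_n$ be sets with $|A_j|\le a$, $|B_j|\le g$ and $A_j\cap B_j=\emptyset$. If $A_j\cap B_l\ne\emptyset$ for all $j<l$, then $n\le\binom{a+g}{g}$.

**Lemma 5** *For fixed $k,r,d$, there are $n$ and $0<\kappa\le1$, independent of the instance and with $n$ and $1/\kappa$ polynomially bounded in $1/\varepsilon$, such that the following holds. For all $x^1,\dots,x^n\in X$, there are $j<l$ and $y\in X$ with*
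$$w(y)\ge(1-\varepsilon)\,w(x^j)\qquad\text{and}\qquad w(y)\ge\kappa\, w(x^l).$$

**Proof:** Put
$$g=kr(d-1),\quad \tau=\frac{\varepsilon}{2g},\quad a=\Big\lceil \frac{dg}{\tau}\Big\rceil,\quad L=\Big\lfloor \frac g\tau\Big\rfloor+1,\quad n=\binom{a+g}{g}+1,\quad \kappa=\frac1{n^{2}L^{g}}.$$
For every $i$ and $j$, independently draw a condition $e_{ij}$ satisfied by $x^j$, choosing $e$ with probability $w_i(e)/w_i(x^j)$. If $w_i(x^j)=0$, let $e_{ij}$ be the condition with empty scope. Put $R_j=\bigcup_iM(e_{ij})$, so that $|R_j|\le g$.

The *$j$-load* of $\mu\in\mathcal M$ is $\sum_i\Pr[\mu\in M(e_{ij})]$. The $j$-loads sum to at most $g$. Call $\mu$ *$j$-heavy* if its $j$-load exceeds $\tau$, and *$j$-light* otherwise. There are at most $g/\tau$ $j$-heavy elements. Define
$$A_j=\{(\mu,C):\mu\text{ is $j$-heavy},\ C\text{ is a class of }\mu,\ x^j\notin C\},\qquad B_j=\{(\mu,x^j/\mu):\mu\in R_j\}.$$
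Then $|A_j|\le a$, $|B_j|\le g$ and $A_j\cap B_j=\emptyset$. By Frankl's inequality, in every outcome there are $j<l$ with $A_j\cap B_l=\emptyset$. Fix a pair $j<l$ for which this happens with probability at least $n^{-2}$. When it happens, the set
$$\Delta=\{\mu\in R_l:(x^j,x^l)\notin\mu\}$$
contains only $j$-light elements.

Split the $j$-light elements into $L$ groups, possibly empty, each of total $j$-load at most $2\tau$. This can be done greedily, closing a group as soon as its load exceeds $\tau$. A set of at most $g$ light elements lies in the union of some $g$-tuple of groups. Hence there is one such union $W$ with $\Pr[\Delta\subseteq W]\ge n^{-2}L^{-g}=\kappa$. The total $j$-load of $W$ is at most $2\tau g=\varepsilon$.

Let $S$, $T$ and $y$ be given by Lemma 4 for $x^j$, $x^l$ and $W$, and fix an objective $i$. With probability at least $1-\varepsilon$, the set $M(e_{ij})$ misses $W$. The scope of $e_{ij}$ is then contained in $S$, so $y$ satisfies $e_{ij}$. This gives $w_i(y)\ge(1-\varepsilon)w_i(x^j)$. When $\Delta\subseteq W$, the scope of $e_{il}$ is contained in $T$, so $y$ satisfies $e_{il}$. This gives $w_i(y)\ge\kappa\, w_i(x^l)$. □

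**Theorem 4** *Let $\Gamma$ have a Pixley polymorphism. For $0<\varepsilon<1/2$, $k$-objective* MAX$(\Gamma,r)$ *has a $(1-\varepsilon)$-approximate Pareto set with at most $\varepsilon^{-c}$ solutions, where $c$ depends only on $k$, $r$ and $d$.*

**Proof:** Take $n$ and $\kappa$ from Lemma 5 and put $J=1+\lceil\varepsilon^{-1}\ln(1/\kappa)\rceil$. On a sequence of solutions, call objective $i$

- *flat* if $(1-\varepsilon)w_i(x^l)\le w_i(x^j)$ for all $j<l$;
- *steep* if $w_i(x^j)\le\kappa\, w_i(x^l)$ for all $j<l$.

By the Erdős–Szekeres theorem, a sequence of $q^2J$ solutions contains $q$ terms on which the level of $w_i$ is non increasing, or $qJ$ terms on which it is strictly increasing. In the second case we keep every $J$-th term. In both cases we get $q$ terms on which $w_i$ is flat or steep. Repeating this for each objective, every sequence of $N=(2nJ)^{2^k}$ solutions has a subsequence $x^1,\dots,x^{2n}$ on which every objective is flat or steep.

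Apply Lemma 5 to the terms of odd rank. We obtain odd indices $j<l$ and a solution $y$, which is a $(1-\varepsilon)$-approximation of $x^j$. Compare $y$ with $x^{j+1}$, noting that $j+1<l$. If $w_i$ is flat, then $w_i(y)\ge(1-\varepsilon)^2w_i(x^{j+1})$. If $w_i$ is steep, then $w_i(y)\ge\kappa\, w_i(x^l)\ge w_i(x^{j+1})$.

So Property 2 holds with $\rho=1-2\varepsilon$ and with $N$ polynomial in $1/\varepsilon$. It remains to replace $\varepsilon$ by $\varepsilon/2$ and to apply Theorem 3. □

### 4.2 Linear equations modulo 2

Let $D=\{0,1\}$ and $r=1$, and let $\Gamma$ have a Mal'tsev polymorphism $m$. There are four possibilities for the pair $(m(0,1,0),m(1,0,1))$. For one of them $m(a,b,c)=a\oplus b\oplus c$. For the other three, $m(m(a,b,c),a,m(a,c,b))=a\oplus b\oplus c$. So $X$ is closed under sums of three solutions.

Since $r=1$, the solution $x\oplus x'\oplus z$ satisfies a condition exactly when an odd number of $x,x',z$ do. This sum plays the role of the symmetric difference in [3].

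**Lemma 6** *There is $N_0$, depending only on $\varepsilon$, such that for every objective $w_i$, every sequence of $N_0$ solutions has three terms $x,x',z$ with*
$$w_i(x\oplus x'\oplus z)\ge(\tfrac34-\varepsilon)\max\{w_i(x),w_i(x'),w_i(z)\}.$$

**Proof:** Put $q=\lceil12/\varepsilon\rceil$, choose $J$ with $(1-\varepsilon)^{J-1}\le1/8$, and put $N_0=q(J+2)$.

Suppose first that $w_i$ takes at least $J+2$ levels on the sequence. Choose $x$ and $x'$ at the two lowest levels and $z$ at the highest. Then $w_i(x\oplus x'\oplus z)\ge w_i(z)-w_i(x)-w_i(x')\ge\frac34w_i(z)$.

Otherwise some $q$ terms have the same level, so their values lie in an interval $[(1-\varepsilon)A,A]$. We may assume $A>0$. Draw three of these terms independently and uniformly. A condition satisfied by a fraction $u$ of the $q$ terms is satisfied by the sum with probability
$$3u(1-u)^2+u^3=u\Big(\tfrac34+\big(2u-\tfrac32\big)^2\Big)\ge\tfrac34u.$$
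The expected value of the sum is therefore at least $\frac34(1-\varepsilon)A$. Two of the draws coincide with probability at most $3/q\le\varepsilon/4$. In that case the sum is one of the $q$ terms, and its value is at most $A$. Hence three terms with distinct indices have a sum of value at least $(\frac34-\varepsilon)A$. □

**Theorem 5** *Let $d=2$ and let $\Gamma$ have a Mal'tsev polymorphism. For $0<\varepsilon<1/2$, $k$-objective* MAX$(\Gamma,1)$ *has a $(\frac34-\varepsilon)$-approximate Pareto set whose size is bounded in terms of $k$ and $\varepsilon$.*

**Proof:** Suppose that in a sequence of $N$ solutions, every triple violates the inequality of Lemma 6 for some objective. Color each triple by such an objective. By Lemma 6, no $N_0$ terms have all their triples of the same color. Ramsey's theorem for triples then bounds $N$ in terms of $k$ and $N_0$. So every longer sequence has three terms whose sum is a $(\frac34-\varepsilon)$-approximation of each of them. This is Property 2, and Theorem 3 applies. □

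## 5 Lower bounds for any fixed number of solutions

We use the indicator instance $I_N$ of Jeavons, Cohen and Gyssens [20]. Its variables are the elements of $D^N$. For every $R\in\Gamma$ and every matrix with $N$ rows that belong to $R$, the tuple of its columns is constrained by $R$. Each variable $(a,\dots,a)$ is fixed to $a$. The feasible solutions of $I_N$ are exactly the $N$-ary idempotent polymorphisms of $\Gamma$, and they include the $N$ projections.

### 5.1 Languages without a Mal'tsev polymorphism

The following local test goes back to Freese and Valeriote [15]. We include a short proof.

**Lemma 7** *If $\Gamma$ has no Mal'tsev polymorphism, then there are $a\ne b$ and $a'\ne b'$ in $D$ such that no ternary idempotent polymorphism $f$ satisfies both $f(a,b,b)=a$ and $f(b',b',a')=a'$.*

**Proof:** Suppose there are no such values. For sets $K,K'$ of ordered pairs of distinct values, say that a ternary idempotent polymorphism $f$ *handles* $(K,K')$ if $f(a,b,b)=a$ for all $(a,b)\in K$ and $f(b,b,a)=a$ for all $(a,b)\in K'$. We show by induction on $|K|+|K'|$ that every $(K,K')$ is handled. Taking all pairs then gives a Mal'tsev polymorphism.

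If one set is empty, a projection works. If both are singletons, we use our supposition. Otherwise we may assume $|K|\ge2$, since reversing the arguments exchanges $K$ and $K'$. Pick $(a,b)\in K$, and let $f_1$ handle $(K\setminus\{(a,b)\},K')$. If $f_1(a,b,b)=a$ we are done. If not, let $f_2$ handle $(\{(a,f_1(a,b,b))\},K')$. Then
$$f(x,y,z)=f_2\big(x,\,f_1(x,y,y),\,f_1(x,y,z)\big)$$
handles $(K,K')$. □

**Theorem 6** *Suppose that $\Gamma$ has no Mal'tsev polymorphism.*

*(i) For every $\rho>0$ and every $N$, some instance of biobjective* MAX$(\Gamma,1)$ *with $O(N^2)$ variables has no $\rho$-approximate Pareto set with fewer than $N$ solutions.*

*(ii) It is NP-hard to approximate single-objective* MAX$(\Gamma,2)$ *within any constant ratio.*

**Proof:** Take $a,b,a',b'$ from Lemma 7. Let $E$ be the set of pairs $(f(a,b,b),f(b',b',a'))$, where $f$ ranges over the ternary idempotent polymorphisms. The projections show that $E$ contains $(a,b')$, $(b,b')$ and $(b,a')$. It does not contain $(a,a')$. We can impose $E$ on two variables by identifying them with the variables $(a,b,b)$ and $(b',b',a')$ of a new copy of $I_3$.

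Given a graph $H$ on $\{1,\dots,N\}$, create variables $u_j$ and $v_j$ for each vertex $j$. Impose $E$ on $(u_j,v_l)$ for every ordered pair $(j,l)$ of adjacent vertices. Every independent set gives a feasible solution, with $(u_j,v_j)=(a,a')$ on the set and $(u_j,v_j)=(b,b')$ elsewhere.

For (i), let $H$ be complete, take an integer $M>1/\rho$, and put
$$w_1=\sum_jM^j\,[u_j=a],\qquad w_2=\sum_jM^{N-j}\,[v_j=a'],$$
where brackets denote indicators. If both objectives are positive, then $\{j:u_j=a\}$ and $\{j:v_j=a'\}$ are the same singleton. So the positive objective vectors are exactly the $N$ vectors $(M^j,M^{N-j})$. None of them $\rho$-approximates another.

For (ii), put $w=\sum_j[u_j=a\text{ and }v_j=a']$. In every feasible solution, the indices counted by $w$ form an independent set of $H$. The optimum is therefore the independence number of $H$, which is NP-hard to approximate within any constant ratio [28]. □

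### 5.2 Languages without a Pixley polymorphism

We need one result from the structure theory of finite algebras. It combines [19, Theorem 9.10], [27, Proposition 3.1] and Szendrei's description of the idempotent strictly simple algebras [26].

**Proposition 1 ([19, 26, 27])** *Let $\mathbf D$ be a finite algebra with idempotent operations. Suppose that some algebra in the variety generated by $\mathbf D$ has a congruence lattice that is not meet-semidistributive. Then there are a subalgebra $B$ of $\mathbf D$, a non trivial abelian group $G$ and a surjection $\varphi:B\to G$ with the following property. For every $N$-ary term operation $f$, there are endomorphisms $c_1,\dots,c_N$ of $G$, whose sum is the identity, such that $\varphi(f(b_1,\dots,b_N))=\sum_jc_j\varphi(b_j)$ on $B^N$.*

**Theorem 7** *Suppose that $\Gamma$ has a Mal'tsev polymorphism but no Pixley polymorphism. For every $N$, there is an instance of 3-objective* MAX$(\Gamma,1)$ *in which every $\rho$-approximate Pareto set with $\rho>3/4$ has at least $N$ solutions.*

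**Proof:** Let $\mathbf D$ be the set $D$ with all the idempotent polymorphisms of $\Gamma$ as operations. Its variety is congruence permutable, hence congruence modular. By Pixley's theorem [8, Theorem II.12.5], a congruence permutable and congruence distributive variety has a Pixley term. So some congruence lattice in our variety is modular and not distributive. It contains the five-element diamond as a sublattice, and thus it is not meet-semidistributive. Take $B$, $G$ and $\varphi$ from Proposition 1.

Choose a prime $q$, a surjective homomorphism $\psi:G\to\mathbb Z_q$ and an element $g\in G$ with $\psi(g)=1$. Put $\chi=\psi\circ\varphi$. For $a\in\{0,\dots,q-1\}$, choose $\hat a\in B$ with $\varphi(\hat a)=ag$. For every solution $f$ of $I_N$, the numbers $\gamma_j(f)=\psi(c_jg)$ satisfy, in $\mathbb Z_q$,
$$\chi(f(\hat a_1,\dots,\hat a_N))=\sum_j\gamma_j(f)\,a_j,\qquad\sum_j\gamma_j(f)=1.\tag{5}$$
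In particular, $\gamma_j(f)$ is determined by the value of the single variable $(\hat0,\dots,\hat1,\dots,\hat0)$ of $I_N$, with $\hat1$ in position $j$.

Let $a_1,\dots,a_N$ be independent. Each is set to $0$ with probability $1/2$, and is otherwise drawn uniformly from $\mathbb Z_q$. Define
$$w_1(f)=\sum_j2^j\,[\gamma_j(f)\ne0],\qquad w_2(f)=\sum_j2^{N-j}\,[\gamma_j(f)\ne0],$$
$$w_3(f)=\Pr\big[\chi(f(\hat a_1,\dots,\hat a_N))=0\big].$$
Each objective is a sum of non negative functions of one variable of $I_N$.

Let $s$ be the number of non zero coefficients $\gamma_j(f)$. By (5), we have $s\ge1$, the number $s$ is odd when $q=2$, and
$$w_3(f)=\frac{1+(q-1)2^{-s}}q.$$
The $j$-th projection has the objective vector $(2^j,\,2^{N-j},\,\frac{q+1}{2q})$. Suppose $s\ge2$, and consider the ratio of $w_3(f)$ to $\frac{q+1}{2q}$. If $q\ge3$, it is at most $\frac{q+3}{2(q+1)}\le\frac34$. If $q=2$, then $s\ge3$ and it is at most $\frac{9/8}{3/2}=\frac34$.

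So a $\rho$-approximation $f$ of the $j$-th projection, with $\rho>3/4$, has $s=1$. The first two objectives then force its non zero coefficient to be $\gamma_j(f)$. The $N$ projections therefore need $N$ different solutions. □

Theorems 6(i) and 7 hardly depend on the possibility of fixing variables. The only fixed variables are the $d$ variables $(a,\dots,a)$, and all copies of $I_3$ can share them. We may release them and add, for each one, an objective equal to $1$ if it takes its intended value and to $0$ otherwise. Any approximation of an original solution within a positive ratio is then an original solution. So both bounds hold without fixed variables, at the price of $d$ more objectives.

### 5.3 Optimality of the polynomial time ratio

The case $d=2$, $r=1$ of the next theorem is due to Kuivinen [24]. We nest $d-1$ levels of a reduction of the same kind.

**Theorem 8** *For every $d\ge2$ there is a finite language $\Gamma_d$ on $d$ values, with a Mal'tsev polymorphism, such that for all $r\ge1$ and $\varepsilon>0$ it is NP-hard to approximate single-objective* MAX$(\Gamma_d,r)$ *within $2^{-r(d-1)}+\varepsilon$.*

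**Proof:** Let $D=\{0,\dots,d-1\}$. Define $m(a,b,c)$ as the minimum of the arguments if this minimum occurs once or three times, and as the remaining argument if it occurs twice. This is a Mal'tsev operation. For $1\le\ell\le d-1$ and $\beta\in\mathbb Z_2$, the language $\Gamma_d$ contains the following relations.

- $E_\ell=\{(a,b):\min(a,\ell)=\min(b,\ell)\}$.
- $L_{\ell,\beta}$ consists of two kinds of quadruples. Those of the first kind are constant, with a value below $\ell-1$. Those of the second kind have all entries at least $\ell-1$, and the number of their entries that are at least $\ell$ has parity $\beta$.

The map $a\mapsto\min(a,\ell)$ commutes with $m$, so $m$ preserves $E_\ell$. Now take three quadruples of $L_{\ell,\beta}$. On values at least $\ell-1$, the operation $m$ adds the bits $[a\ge\ell]$ modulo 2. This settles the case where all three are of the second kind. Otherwise, let $u$ be the smallest value of a quadruple of the first kind among the three. If $(u,u,u,u)$ occurs once or three times, then $m$ returns it. If it occurs twice, then $m$ returns the remaining quadruple. So $m$ preserves $L_{\ell,\beta}$.

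Consider a system of equations $z_a+z_b+z_c=\beta$ over $\mathbb Z_2$, and let $\omega$ be the largest fraction of them that can hold simultaneously. Håstad [17] proved that, for every $\xi>0$, it is NP-hard to distinguish $\omega\ge1-\xi$ from $\omega\le\frac12+\xi$.

A *block of depth $\ell$* has its own copy of the variables $z$. For each equation it has a *test variable* $s$ and the constraint $L_{\ell,\beta+1}(z_a,z_b,z_c,s)$. Start with one block of depth $1$. To each test variable $s$ of depth $\ell<d-1$, attach a new block of depth $\ell+1$, and tie all its variables to $s$ by $E_\ell$. Call a test variable of depth $\ell$ *active* if its value is at least $\ell$. The objective is the fraction of active test variables at depth $d-1$.

If $s$ is not active, the whole attached block takes the value of $s$, and none of its test variables is active. Now consider the first block, or a block attached to an active variable, and let $\ell$ be its depth. All its values are at least $\ell-1$. The bits $[z\ge\ell]$ form an assignment of the system, and the active test variables correspond to the satisfied equations. Hence the objective is at most $\omega^{d-1}$.

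This value is attained. In the blocks just considered, use the values $\ell-1$ and $\ell$ according to an optimal assignment. In every other block, copy the value of the variable to which it is attached.

Finally, take $r$ disjoint copies of the instance and multiply their objectives. The result is an instance of MAX$(\Gamma_d,r)$ of polynomial size, with optimum $\omega^{r(d-1)}$. Choosing $\xi$ small enough concludes the proof. □

For $\Gamma_2$, $r=1$ and $k\ge3$, the two questions of [3] thus have different exact answers. The best ratio that exists with a fixed number of solutions is $3/4$, by Theorems 5 and 7. Theorem 7 applies because a Pixley operation maps the odd quadruples $1000$, $0100$, $0010$ to the even quadruple $1010$. The best ratio reachable in polynomial time is $1/2$ unless P = NP, by Theorems 2 and 8. Both values are understood as suprema.

### 5.4 The classification

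**Theorem 9** *Let $\Gamma$ be a finite language on $d\ge2$ values and let $r\ge1$.*

*(i) If $\Gamma$ has a Pixley polymorphism, then $\rho_k(\Gamma,r)=1$ for all $k\ge2$.*

*(ii) If $\Gamma$ has a Mal'tsev polymorphism but no Pixley polymorphism, then $\rho_2(\Gamma,r)=1$ and $2^{-r(d-1)}\le\rho_k(\Gamma,r)\le3/4$ for all $k\ge3$. The upper bound is an equality when $d=2$ and $r=1$.*

*(iii) If $\Gamma$ has no Mal'tsev polymorphism, then $\rho_k(\Gamma,r)=0$ for all $k\ge2$.*

**Proof:** Part (i) is Theorem 4. Part (ii) combines Corollary 1 with Theorems 2, 5 and 7. Part (iii) is Theorem 6(i). The lower bound instances extend to larger $k$ and $r$ by adding zero weights. □

**Corollary 2** *Let $r\ge2$ and assume* P ≠ NP. *The following statements are equivalent.*

*(a) Single-objective* MAX$(\Gamma,r)$ *has a polynomial time constant approximation.*

*(b) A fixed number of solutions gives a positive constant ratio for biobjective* MAX$(\Gamma,r)$.

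*(c) There is $\rho>0$ such that, for every fixed $k$, a $\rho$-approximate Pareto set of $k$-objective* MAX$(\Gamma,r)$ *with a fixed number of solutions is computable in polynomial time.*

**Proof:** If $\Gamma$ has a Mal'tsev polymorphism, all three statements hold by Theorem 2. Otherwise all three fail by Theorem 6. □

## 6 Conclusion

For non negative local objectives under constraints from a finite language, we have determined when a fixed number of solutions gives a constant ratio, and when it gives every ratio below $1$. The first property is decided by instances with two objectives, and the second by instances with three.

Several questions remain. The exact value of $\rho_k(\Gamma,r)$ in the middle case is open, already for linear equations modulo 3 with $r=1$. We do not know whether the exponent $k\log k$ in Theorem 2 can be reduced to $k$. Our lower bounds use arbitrary weights on the conditions, and restricted objectives, such as those of MAX ONES, call for a finer classification.

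There is no comparable classification for minimization with arbitrary weights, because the answer is negative even without constraints. Take Boolean variables $y_1,\dots,y_N$, an integer $M\ge2$, and the costs $\sum_jM^j(1-y_j)$ and $\sum_jM^{-j}y_j$. Let $x^i$ be $0$ on the first $i$ variables and $1$ on the others. For $i<l$, a solution within a factor $M/2$ of $x^i$ has $y_l=1$, whereas a solution within a factor $M/2$ of $x^l$ has $y_l=0$. Positive results for minimization, also asked for in [3], must therefore restrict the costs.
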